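\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\code}{\mathscr{C}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\id}{\mathrm{id}}
\allowdisplaybreaks

\begin{document}
\title{Linearity and Minimum Message Size in Capacity-Achieving Private Linear Computation for Coded Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private linear computation (PLC), a user downloads one of $\mu$ candidate linear combinations of messages over $\F_q$ from $n$ noncolluding databases and hides the choice from each of them. Obead, Lin, Rosnes, and Kliewer found the PLC capacity for a large class of $[n,k]$ storage codes, using messages of at least $k\nu^\mu$ symbols, where $\nu=n/\gcd(n,k)$. We show that $k\nu^{r-1}$ symbols suffice throughout this class, where $r$ is the rank of the candidates. Our main result is a matching converse that allows nonlinear answers of variable length. Let $r\ge2$ and let the code be an indecomposable member of the class with $2\le k<n$. Suppose that $q$ is odd and all combinations in the span are candidates, or that $q$ is prime and some $r+2$ candidates are in general position. Then every capacity-achieving protocol is linear up to a relabeling of its answers, and its message size is a multiple of $k\nu^{r-1}$. For maximum distance separable codes with $2\le k\le n-2$, the first case extends to even $q$. For replicated storage, the same minimum size holds over all protocols when $q\ge n^4$ is prime and all combinations are candidates.
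\end{abstract}

\section{Introduction}

Private information retrieval (PIR) \cite{Chor} lets a user fetch one of $f$ messages from a distributed storage system (DSS) without telling any database which one. For noncolluding databases, its capacity was found in \cite{SJ} for replication and in \cite{BU} for maximum distance separable (MDS) codes. The latter expression also holds for the wider class of \emph{MDS-PIR capacity-achieving} codes, which contains cyclic and Reed--Muller codes \cite{KLRG,LKRG}.

In private linear computation (PLC), the user wants one of $\mu$ linear combinations of the messages. Replicated storage was treated in \cite{SJPC,MM} and MDS-coded storage in \cite{OK}. Obead, Lin, Rosnes, and Kliewer \cite[Thm.~2]{OLRK} (see also \cite{OLRK2}) then proved that the PLC capacity of every $[n,k]$ MDS-PIR capacity-achieving code is
\begin{equation}\label{eq:cap}
\mathsf C_{\rm PLC}=\frac{1-k/n}{1-(k/n)^r},
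\end{equation}
where $r$ is the rank of the candidates. Their protocol needs messages of at least $k\nu^\mu$ symbols, with $\nu=n/\gcd(n,k)$. If every combination is a candidate, this is doubly exponential in $r$.

For PIR, the message size needed to reach capacity depends strongly on the protocols allowed. Linear protocols with fixed answer lengths need exactly $k\nu^{f-1}$ symbols for MDS codes \cite{XZ} (see \cite{SJlen} for replication). Once the answer length may depend on the query, $n-1$ symbols suffice for replication \cite{TSC} and $\operatorname{lcm}(k,n-k)$ for MDS codes \cite{ZTSL}, whatever the number of messages. One may therefore ask whether variable-length or nonlinear answers give a similar saving in PLC.

In this work, we strengthen the theorem of \cite{OLRK} on both sides. First, we achieve \eqref{eq:cap} with $k\nu^{r-1}$ symbols for all of its codes, fields, and candidate sets. Second, for indecomposable codes with $2\le k<n$ and sufficiently rich candidate sets, we prove that every protocol achieving \eqref{eq:cap} is linear and has a message size divisible by $k\nu^{r-1}$. Over a prime field, $r+2$ candidates in general position are enough. Thus, for an MDS code with $2\le k<n$ over such a field, adding two such combinations to the PIR problem turns a bounded message size into an exponential one. The linearity comes from the parity checks of the storage code. Replication lacks the checks that we use, and we treat it over large prime fields by a separate second-moment argument.

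\section{Definitions and Problem Statement}

\subsection{Notation}

We write $[a:b]=\{a,\ldots,b\}$. The characteristic of $\F_q$ is $p$, entropies are in $q$-ary units, and tensor products are over $\F_q$. For an additive subgroup $Y$ of an $\F_q$-space, $\dim Y=\log_q|Y|$. The line spanned by $v$ is $\langle v\rangle$, and $S+v$ means $S+\langle v\rangle$.

The storage code $\code$ is an $[n,k]$ code over $\F_q$ with $1\le k<n$, whose generator matrix has columns $g_1,\ldots,g_n$. We put
\[
\rho=k/n=\kappa/\nu,\qquad \gcd(\kappa,\nu)=1 .
\]
The rank of the columns indexed by $\set J$ is $\rk\set J$. An \emph{information set} indexes a basis of $\F_q^k$, and a \emph{circuit} indexes a minimal dependent set of columns. Up to the order of its coordinates, every code is a direct sum of \emph{indecomposable} codes. A code is indecomposable exactly when any two coordinates lie in a common circuit \cite[Ch.~4]{Oxley}. MDS codes with $k<n$ have this property.

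\subsection{System Model}

The messages $W^{(1)},\ldots,W^{(f)}$ are independent uniform $\beta\times k$ matrices over $\F_q$. The \emph{message size} is $\mathsf L=k\beta$. Database $j$ stores the $f\times\beta$ matrix $C_j$ whose $m$-th row is $(W^{(m)}g_j)^{\mathsf T}$. For $a\in\F_q^f$ let $X^a=\sum_m a_mW^{(m)}$, and for a subspace $S$ let $X^S=(X^a)_{a\in S}$.

The candidates form a set $\set V\subseteq\F_q^f\setminus\{0\}$ of size $\mu$, whose span $R$ has dimension $r$. We assume $r\ge2$, the case $r=1$ being trivial. A \emph{flat} is a subspace spanned by candidates, possibly $0$. We call $\set V$ \emph{complete} if it meets every line of $R$. Vectors of $R$ are in \emph{general position} if any $r$ of them are independent.

Let $B=\F_q^\beta$. Define $[a\otimes b]_j=aC_jb=b^{\mathsf T}X^ag_j$ and extend linearly to $R\otimes B$. For each $u\in R\otimes B$, the vector $[u]=([u]_1,\ldots,[u]_n)$ is a codeword, and database $j$ can compute its $j$-th entry.

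\subsection{Private Linear Computation for Coded DSSs}

\begin{definition}
For each demand $v\in\set V$, a PLC protocol draws a query tuple $Q=(Q_1,\ldots,Q_n)$ from a finite set, independently of the messages. The answer $A_j$ is an arbitrary function of $(Q_j,C_j)$. \emph{Privacy} requires that the law of each $Q_j$ be the same for all $v$. \emph{Recovery} requires that $Q$ and $A_1,\ldots,A_n$ determine $X^v$. The rate is $\mathsf L/\mathsf D$, where
\[
\mathsf D=\sum_{j=1}^n H(A_j\mid Q_j).
\]
The protocol is \emph{capacity-achieving} if its rate equals \eqref{eq:cap}.
\end{definition}

The cost $\mathsf D$ is at most $\sum_jH(A_j)$. It is also at most the expected number of downloaded symbols when answer lengths depend on the queries. Our converse therefore covers both of these conventions.

Only queries and tuples of positive probability are considered. By privacy, each query of a database occurs in some tuple for every demand. For a subfield $\K\subseteq\F_q$, a protocol is \emph{$\K$-linear} if, for each $j$ and each query, $A_j$ is a one-to-one relabeling of a $\K$-linear function of $C_j$. \emph{Linear} means $\F_q$-linear.

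\subsection{MDS-PIR Capacity-Achieving Codes}

The following is an equivalent form of the definition in \cite{KLRG}.

\begin{definition}
The code $\code$ is \emph{MDS-PIR capacity-achieving} if some nonempty list of information sets covers all coordinates equally often.
\end{definition}

We assume this from now on. Intersecting the list with the coordinates of a direct summand shows that each summand is again MDS-PIR capacity-achieving, with code rate $\rho$. The list can be taken to be short and cyclic.

\begin{lemma}\label{lem:cyclic}
There is a map $\tau\colon[1:n]\to\mathbb Z_\nu$ such that
\[
\set I_a=\{j:\tau(j)\in\{a,a+1,\ldots,a+\kappa-1\}\}
\]
is an information set for every $a\in\mathbb Z_\nu$.
\end{lemma}
\begin{IEEEproof}
An information set meets $\set J$ in at most $\rk\set J$ coordinates. Averaging over the list gives $\kappa|\set J|\le\nu\rk\set J$ for all $\set J$. By van den Heuvel and Thomass\'e \cite[Thm.~2.1]{HT}, a matroid satisfying these inequalities admits an assignment of $\kappa$ consecutive points of $\mathbb Z_\nu$ to each element, such that the elements assigned any given point are independent. This gives independent sets $\set I_a$ of the stated form. Their sizes sum to $\kappa n=\nu k$, so each has size $k$.
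\end{IEEEproof}

\section{Linearity and Minimum Message Size}

Our converse needs one condition linking the candidates to the code. For $v\in\set V$, let
\begin{align*}
\Omega_v&=\{\phi\in R^*:\phi(v)=1\},\\
\Phi_v&=\{\phi\in\Omega_v:\ker\phi\text{ is a flat}\}.
\end{align*}

\begin{definition}
The set $\set V$ is \emph{rich over} a subfield $\K$ if, for each $v\in\set V$, no nonzero polynomial over $\K$ of degree at most two in $\K$-affine coordinates of $\Omega_v$ vanishes on $\Phi_v$.

The field $\K(\code)$ is the subfield of $\F_q$ generated by all ratios $z_iz'_j/(z_jz'_i)$, where $z,z'$ are dual codewords whose supports are circuits containing both $i$ and $j$.
\end{definition}

Richness, applied to polynomials of degree at most one, implies that $\Phi_v$ spans $R^*$. The main result is as follows.

\begin{theorem}\label{thm:main}
Let $\code$ be an indecomposable MDS-PIR capacity-achieving code with $2\le k<n$, and let $r\ge2$. Suppose that some subset of $\set V$ of rank $r$ is rich over $\K(\code)$. This holds in each of the following cases:
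\begin{enumerate}
\item $q$ is odd and $\set V$ is complete;
\item $\code$ is MDS with $k\le n-2$, and $\set V$ is complete;
\item $q$ is prime and $\set V$ contains $r+2$ vectors in general position.
\end{enumerate}
Then every capacity-achieving protocol is linear. Moreover, a capacity-achieving protocol with message size $\mathsf L$ exists if and only if $k\nu^{r-1}$ divides $\mathsf L$.
\end{theorem}

The existence part needs none of the extra assumptions.

\begin{theorem}\label{thm:ach}
For every MDS-PIR capacity-achieving code with $k<n$, every $q$, and every $\set V$ of rank $r$, a linear protocol with fixed answer lengths achieves \eqref{eq:cap} whenever $k\nu^{r-1}$ divides $\mathsf L$.
\end{theorem}

The next theorem covers direct sums and replication.

\begin{theorem}\label{thm:rest}
Consider a capacity-achieving protocol for an MDS-PIR capacity-achieving code with $k<n$, and let $r\ge2$.
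\begin{enumerate}
\item[(a)] If an indecomposable summand of the code satisfies the hypotheses of Theorem~\ref{thm:main}, then $k\nu^{r-1}\mid\mathsf L$.
\item[(b)] If the protocol is linear and some subset of $\set V$ of rank $r$ is rich over $\F_q$, then $k\nu^{r-1}\mid\mathsf L$.
\item[(c)] If a summand has dimension one, $q$ is prime, and no proper flat contains more than $\mu/\nu^4$ candidates, then $\mathsf L\ge k\nu^{r-1}$.
\end{enumerate}
\end{theorem}

A hyperplane contains less than a fraction $1/q$ of the lines of $R$. Hence, for complete $\set V$, the minimum message size over all protocols is $k\nu^{r-1}$ for \emph{every} code in the class when $q\ge\nu^4$ is prime. It is the same for all odd $q$ as soon as some indecomposable summand has dimension at least two.

We remark that richness cannot be dropped. Let $n=2k$, so that $\set I_0$ and $\set I_1$ partition the coordinates, and let $\beta=1$. As in \cite{Chor}, send $u\in R$ to $\set I_0$ and $u\pm v$ to $\set I_1$. A database receiving $a$ returns $X^ag_j$, and is silent if $a=0$. This achieves \eqref{eq:cap} if both queries have a law independent of $v$ with mass $2^{-r}$ at zero. For $q=2$, take $u$ uniform (cf.\ \cite{MM}). For any $q$ and $r+1$ candidates in general position, scale the candidates to sum to zero. Let $u$ be the sum of a uniformly random subset, and toggle $v$ in that subset for the second query. Thus case~1 fails for $q=2$, and $r+2$ cannot be lowered to $r+1$ in case~3.

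\section{Achievable Scheme}

We prove Theorem~\ref{thm:ach}. By repetition, it suffices to take $\beta=\nu^{r-1}$. As in \cite{SJPC,OLRK}, sums of undesired symbols at one level serve as side information at the next. We express the signed sums of those papers through the Koszul map, which lets us work in $R$ instead of indexing by the $\mu$ candidates. As in \cite{XZ}, the databases may receive unequal numbers of requests.

\subsection{Query Generation}

For $i\in[0:r-1]$, create $m_i=\kappa^{r-1-i}(\nu-\kappa)^i$ \emph{blocks} of level $i$. Number all blocks $s=0,1,\ldots$ in order of nondecreasing level $i(s)$. The databases in $\set I_{s\kappa}$ are said to \emph{serve} block $s$.

The windows $[s\kappa:s\kappa+\kappa-1]$ of the blocks of levels $i-1$ and $i$ cover $\kappa(m_{i-1}+m_i)=\nu m_{i-1}$ consecutive integers. Each database $j$ therefore serves exactly $m_{i-1}$ of these blocks. So we can fix a bijection $s\mapsto s_j^-$ from the level-$i$ blocks that $j$ serves to the level-$(i-1)$ blocks that it does not serve.

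Given the demand $v$, the user writes $R=\langle v\rangle\oplus R'$. The exterior powers split as $\Lambda^iR=\Lambda^iR'\oplus(v\wedge\Lambda^{i-1}R')$. Since $\sum_im_i\binom{r-1}{i}=\nu^{r-1}$, the user can draw a uniformly random isomorphism
\[
\theta=(\theta_s)_s\colon\bigoplus_s\Lambda^{i(s)}R'\to B .
\]
For each block $s$ that it serves, database $j$ is sent the linear map $\alpha_{s,j}\colon\Lambda^{i(s)}R\to B$ given by
\[
\alpha_{s,j}(\omega+v\wedge\omega')=\theta_s(\omega)+\theta_{s_j^-}(\omega').
\]
At level zero, the terms in $\omega'$ are absent.

The Koszul map $\partial\colon\Lambda^{i+1}R\to R\otimes\Lambda^iR$ is defined by
\[
\partial(a_0\wedge\cdots\wedge a_i)=\sum_{l=0}^i(-1)^la_l\otimes\bigwedge_{l'\ne l}a_{l'} .
\]
The database returns $[(\id\otimes\alpha_{s,j})\partial\omega]_j$ for each $\omega$ in a fixed public basis of $\Lambda^{i(s)+1}R$. By linearity, the user learns this symbol for every $\omega\in\Lambda^{i(s)+1}R$.

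\subsection{Privacy and Recovery}

The query of database $j$ is a linear map to $B$ from $\bigoplus_s\Lambda^{i(s)}R$, where $s$ runs over the blocks it serves. This domain does not depend on $v$. The blocks $s$ and $s_j^-$ involved are all distinct, so the query is a fixed injection followed by $\theta$. It is therefore uniform over all linear injections, for every $v$. This proves privacy.

Let $s$ have level $i$. For $\omega\in\Lambda^{i+1}R'$ we have $(\id\otimes\alpha_{s,j})\partial\omega=(\id\otimes\theta_s)\partial\omega$, which does not depend on $j$. Since an information set serves $s$, the user obtains the entire codeword $[(\id\otimes\theta_s)\partial\omega]$. For $\omega\in\Lambda^iR'$, the definition of $\partial$ gives
\[
(\id\otimes\alpha_{s,j})\partial(v\wedge\omega)
=v\otimes\theta_s(\omega)-(\id\otimes\theta_{s_j^-})\partial\omega .
\]
The last term is absent if $i=0$, and otherwise its codeword is known from block $s_j^-$. The user thus gets $[v\otimes\theta_s(\omega)]_j$ on an information set, and hence $\theta_s(\omega)^{\mathsf T}X^v$. The vectors $\theta_s(\omega)$ span $B$, so $X^v$ is recovered.

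\subsection{Example}

Take the $[4,2]$ code of \cite[Sec.~IV-C]{OLRK}, with columns $(1,0)$, $(0,1)$, $(1,1)$, $(1,1)$, and let $r=2$. We can choose $\set I_0=\{1,3\}$ and $\set I_1=\{2,4\}$. Let $R'=\langle u\rangle$ and let $(b_0,b_1)$ be a random basis of $\F_q^2$. Databases $1$ and $3$ supply $[v\otimes b_0]_j$ and $[u\otimes b_0]_j$. Databases $2$ and $4$ supply $[v\otimes b_1-u\otimes b_0]_j$. The rate is $2/3$ with $\mathsf L=4$, and all $q+1$ lines of $R$ may be candidates. The protocol of \cite{OLRK} uses $\mathsf L=16$ for three candidates.

\subsection{Achievable Rate}

Each block is served by $k$ databases, so the number of downloaded symbols is
\[
k\sum_{i=0}^{r-1}m_i\binom r{i+1}=k\,\frac{\nu^r-\kappa^r}{\nu-\kappa}.
\]
Dividing $k\nu^{r-1}$ by this number gives \eqref{eq:cap}.

\section{Converse Proof}

We first record what equality in the capacity bound means. We then show in turn that the answers are linear over a subfield, that their conditional entropies do not depend on the query, and that they are linear over $\F_q$.

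\subsection{Equality Conditions}\label{sec:equality}

For a fixed query tuple, let $h_{\set J}(S)=H(A_{\set J}\mid X^S)$. Write $h_j$ for $h_{\{j\}}$ and $h$ for $h_{[1:n]}$. The number $h_j(S)$ depends only on $Q_j$. By privacy, its mean $e_j(S)$ does not depend on the demand. Put
\[
D(S)=\sum_je_j(S),\qquad c_t=\beta(\rho+\cdots+\rho^t),\qquad c_0=0 .
\]

After a change of basis in $\F_q^f$, conditioning on $X^S$ fixes some messages and leaves the others uniform. Hence two sets of databases whose column spans meet in $0$ have independent contents given $X^S$. In particular, $h_{\set I}(S)=\sum_{j\in\set I}h_j(S)$ for an information set $\set I$.

For a flat $S$ and a demand $v\notin S$, recovery and averaging over the sets $\set I_a$ give
\begin{align}
D(S)&\ge\E h(S)=\mathsf L+\E h(S+v)\nonumber\\
&\ge\mathsf L+\rho D(S+v).\label{eq:chain}
\end{align}
Along a maximal chain of flats, this yields $\mathsf D=D(0)\ge nc_r=\mathsf L/\mathsf C_{\rm PLC}$. This is the converse of \cite{OLRK}, which follows \cite{BU,LKRG}.

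From now on, the protocol is capacity-achieving. If $\code$ is a direct sum, the databases of one summand run a PLC protocol for that summand with the same $\beta$, as one sees by fixing the data of the other summands. The costs add, and each obeys the bound just proved, so each of these protocols is capacity-achieving. We may therefore assume that $\code$ is indecomposable.

Equality conditions of the following kind were used for PIR in \cite{XZ,TSC}. For non-MDS codes, part (b) needs an extra argument.

\begin{lemma}\label{lem:tight}
For every demand $v$, query tuple, and flat $S$, we have $h_j(R)=0$ for all $j$, and the following hold.
\begin{enumerate}
\item[(a)] If $v\notin S$, the answers are independent given $X^S$, and $\sum_jh_j(S)=\mathsf L+h(S+v)$.
\item[(b)] If $v\in S$, then $h_j(S)=h(S)/k$ for all $j$. In particular, given $X^S$, the answers on any information set determine all answers.
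\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Every pair $S\subset S+v$ lies in a maximal chain of flats. Thus \eqref{eq:chain} is always tight, $D(R)=0$, and $D(S)=nc_t$ when $S$ has codimension $t$ in $R$. Equality in its first step gives (a). Every flat containing $v$ has the form $S'+v$ with $S'$ a flat not containing $v$. So equality in the last step gives
\begin{equation}\label{eq:joint}
\E h(S)=kc_t\quad\text{for each demand }v\in S .
\end{equation}

We show by induction on $t$ that $e_j(S)=c_t$ for all $j$ if $S\ne0$. This holds for $t=0$. Let $t\ge1$, and give coordinate $j$ the weight $e_j(S)$. By \eqref{eq:joint}, each information set has weight at most $kc_t$. This is also the average weight of the $\set I_a$, so they all have maximum weight.

Let $\set F$ be the set of heaviest coordinates. Then $|\set I_a\cap\set F|=\rk\set F$, since otherwise an element of $\set F$ could replace a lighter element of $\set I_a$. Summing over $a$ gives $\rk\set F=\rho|\set F|$.

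Now use a demand $v\notin S$. The column spans of $\set F$ and $\set I_0\setminus\set F$ meet in $0$. By induction and \eqref{eq:joint},
\[
\E h_{\set F}(S+v)+(k-\rk\set F)c_{t-1}\le kc_{t-1}.
\]
Also, $h_{\set F}(S)-h_{\set F}(S+v)\le I(C_{\set F};X^v\mid X^S)=\beta\rk\set F$. With (a), we obtain
\[
\sum_{j\in\set F}e_j(S)=\E h_{\set F}(S)\le(\beta+c_{t-1})\rk\set F=|\set F|c_t .
\]
The largest weight is thus at most the average weight $c_t$. This completes the induction.

Finally, let $v\in S$. For any information set $\set I$, we have $\sum_{j\in\set I}h_j(S)\le h(S)$, and both sides have mean $kc_t$. They are therefore equal for every tuple. Any two coordinates lie in a common circuit, so some two information sets differ only by exchanging them. Hence all $h_j(S)$ are equal.
\end{IEEEproof}

Since $h_j(R)=0$, the answer $A_j$ depends only on $(aC_j)_{a\in R}$. After a change of basis, we may assume $f=r$ and $R=\F_q^r$.

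\subsection{Linearity over a Subfield}

We use the following description of a $\K$-linear protocol. Each $\F_p$-linear functional of $C_j$ is $\operatorname{Tr}[u]_j$ for a unique $u\in R\otimes B$, where $\operatorname{Tr}$ is the trace to $\F_p$. The functionals determined by $A_j$ correspond to a $\K$-subspace $U_j\subseteq R\otimes B$. Put
\[
M=B\otimes\F_q^k,\quad Y_j=\{u\otimes g_j:u\in U_j\},\quad Y=\sum_jY_j .
\]
Then $h_{\set J}(S)$ is the dimension of the image of $\sum_{j\in\set J}Y_j$ in $(R/S)\otimes M$, and recovery means $v\otimes M\subseteq Y$. We let $\phi\in R^*$ act on $R\otimes M$ by $\phi(a\otimes b)=\phi(a)b$. Recovery and independence of the answers given $X^{\ker\phi}$ give
\begin{equation}\label{eq:direct}
M=\bigoplus_j\phi(Y_j)\qquad\text{for all }\phi\in\Phi_v .
\end{equation}

The next proof starts from the classical principle that compatible partitions of $x$, $y$, and $x+y$ are partitions into cosets (cf.\ \cite{Matus}).

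\begin{lemma}\label{lem:additive}
If $k\ge2$ and $\set V$ is rich over $\K(\code)$, then the protocol is $\K(\code)$-linear.
\end{lemma}
\begin{IEEEproof}
For a fixed query, regard $A_j$ as a function on $\F_q^{r\times\beta}$. For $v\in\set V$, define the additive group
\[
\Gamma_j^v=\{d: vd=0,\ A_j(x+d)=A_j(x)\text{ for all }x\}.
\]
It depends only on $v$ and the query of database $j$.

Fix a tuple for demand $v$ and a circuit containing distinct coordinates $i,j$. Let $z$ be a dual codeword with this support. Extend the circuit without $j$ to an information set $\set I$. Given $X^v$, the answers on $\set I$ determine $A_j$ by Lemma~\ref{lem:tight}(b). The answers on $\set I$ outside the circuit are conditionally independent of all answers on the circuit. So $A_j$ is determined by $X^v$ and the other answers on the circuit. By symmetry, the same holds for $A_i$.

Let $vd=0$. Change the messages by adding $-z_jd/z_i$ to $C_i$ and keeping the other contents on $\set I$ fixed. This preserves $X^v$, adds $d$ to $C_j$, and preserves the other contents on the circuit. Therefore, for all messages,
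\begin{multline}\label{eq:shift}
A_j(C_j+d)=A_j(C_j)\\
\iff A_i(C_i-z_jd/z_i)=A_i(C_i).
\end{multline}

This has two consequences. First, since $k\ge2$, for each $j$ we can choose $i$ with $g_i,g_j$ independent. Then $C_i$ and $C_j$ can be prescribed separately, so the left side of \eqref{eq:shift} holds either for all $C_j$ or for none. Thus
\begin{equation}\label{eq:coset}
vx=vx',\ A_j(x)=A_j(x')\ \Longrightarrow\ x-x'\in\Gamma_j^v .
\end{equation}
Second, $z_j\Gamma_j^v=z_i\Gamma_i^v$. The $n$ groups of the tuple are therefore scalar multiples of one another. Comparing two circuits through $i$ and $j$ shows that they are invariant under each generator of $\K(\code)$. Hence they are $\K(\code)$-subspaces.

Let $\Gamma_j=\sum_{v\in\set V}\Gamma_j^v$, and replace $A_j$ by the coset $A'_j=C_j+\Gamma_j$. The new answer is $\K(\code)$-linear and determines $A_j$. By \eqref{eq:coset}, the two answers determine each other given $X^S$, for every nonzero flat $S$. So all $h_{\set J}(S)$ with $S\neq0$ are unchanged. As $r\ge2$, the spaces $Y_j$ of the new protocol satisfy \eqref{eq:direct}.

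If $\sum_jy_j=0$ with $y_j\in Y_j$, then $\phi(y_j)=0$ for all $\phi\in\Phi_v$. Since $\Phi_v$ spans $R^*$, all $y_j$ are zero. The new answers are thus independent, and for each tuple
\[
\sum_jH(A'_j)=\mathsf L+h(\langle v\rangle)=\sum_jH(A_j),
\]
where the last step is Lemma~\ref{lem:tight}(a). Since $A'_j$ determines $A_j$, it follows that $A_j$ is a relabeling of $A'_j$.
\end{IEEEproof}

\subsection{Entropies Independent of the Query}

The short PIR protocols of \cite{TSC,ZTSL} attain the values $c_t$ only on average over the queries. Richness excludes this.

\begin{lemma}\label{lem:constant}
If the protocol is $\K$-linear and $\set V$ is rich over $\K$, then $h_j(S)=c_t$ for every $j$, every query, and every flat $S$ of codimension $t\le r-1$.
\end{lemma}
\begin{IEEEproof}
Fix a tuple for demand $v$. By Lemma~\ref{lem:tight}(a), $Y=\bigoplus_jY_j$. Let $\pi_j\colon Y\to Y_j$ be the projections. For $b\in M$, $\phi\in\Omega_v$, and $y\in Y$, put
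\[
\sigma_j(b)=\pi_j(v\otimes b),\qquad E_\phi y=y-v\otimes\phi(y)\in Y .
\]
We have $\phi(E_\phi y)=0$. If $\phi\in\Phi_v$, then \eqref{eq:direct} gives $\phi(\pi_jE_\phi y)=0$ for each $j$. Each $\K$-coordinate of this expression is a polynomial of degree at most two in $\phi$, so by richness it is the zero polynomial. Substitute $\phi+\xi\psi$, where $\psi(v)=0$ and $\xi$ is an indeterminate over $\K$. The three coefficients give
\begin{align}
\phi(\pi_jE_\phi y)&=0,\label{eq:c0}\\
\psi(\pi_jE_\phi y)&=\phi(\sigma_j(\psi y)),\label{eq:c1}\\
\psi(\sigma_j(\psi y))&=0,\label{eq:c2}
\end{align}
for all $y\in Y$, $\phi\in\Omega_v$, and $\psi\in R^*$ with $\psi(v)=0$.

For any subspace $S\subseteq R$, not necessarily a flat, let $Y(S)=Y\cap(S\otimes M)$ and $Y_j(S)=Y_j\cap(S\otimes M)$. Then $h_j(S)=\dim Y_j-\dim Y_j(S)$.

Let $P$ be a subspace containing $v$, and let $S,S'$ be hyperplanes of $P$ that avoid $v$. Write $S=P\cap\ker\phi$ and $S'=P\cap\ker\phi'$ with $\phi,\phi'\in\Omega_v$. If $y\in Y(S')$, then $E_{\phi'}y=y$. By \eqref{eq:c0} and \eqref{eq:c1}, $\pi_jy$ is annihilated by $\phi'$ and by every functional vanishing on $P$. Hence $\pi_jY(S')\subseteq Y_j(S')$.

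Put $\psi=\phi'-\phi$. Since $E_{\phi'}Y(P)\subseteq Y(S')$, we obtain an additive map
\[
Y_j(S)\to Y_j(S'),\qquad y\mapsto\pi_jE_{\phi'}y=y-\sigma_j(\psi y).
\]
If $y=\sigma_j(\psi y)$, then $\psi y=0$ by \eqref{eq:c2}, and so $y=0$. The map is injective. Exchanging $S$ and $S'$, we conclude that
\begin{equation}\label{eq:move}
h_j(S)=h_j(S').
\end{equation}
Each query occurs for every demand. So \eqref{eq:move} holds for each query whenever \emph{some} candidate in $P$ avoids both hyperplanes.

Let $v_1,v_2$ be candidates that are independent modulo a flat $T$. Apply \eqref{eq:move} in $P=T+v_1+v_2$, first with demand $v_2$ and then with demand $v_1$:
\[
h_j(T+v_1)=h_j(T+\langle v_1+v_2\rangle)=h_j(T+v_2).
\]
Two independent sets of candidates of equal size are connected by single exchanges. Hence, for each query, $h_j(S)$ depends only on the codimension $t$ of the flat $S$.

Return to the fixed tuple. For $t\le r-1$, some flat of codimension $t$ contains $v$, so by Lemma~\ref{lem:tight}(b) this value $a_t$ is common to all databases. For $1\le t\le r-1$, another such flat avoids $v$, so Lemma~\ref{lem:tight} gives $na_t=\mathsf L+ka_{t-1}$. As $a_0=0$, we get $a_t=c_t$.
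\end{IEEEproof}

\subsection{Linearity over the Whole Field}

\begin{lemma}\label{lem:linear}
Under the hypotheses of Lemma~\ref{lem:constant}, the protocol is linear and $\nu^{r-1}\mid\beta$.
\end{lemma}
\begin{IEEEproof}
We first show that $\psi(Y_j)$ is an $\F_q$-subspace, for each query and each $\psi\ne0$ such that $P=\ker\psi$ is a flat. Choose a candidate $v\in P$, a flat $S$ with $P=S\oplus\langle v\rangle$, and a tuple for $v$ containing the query. Put
\[
N=\psi(Y),\qquad N'=\{b\in M:\psi(\sigma_i b)=0\text{ for all }i\}.
\]
Then $\dim N=h(P)=kc_1$. Applying \eqref{eq:c2} to $\lambda\psi$ shows that $\lambda N\subseteq N'$ for every $\lambda\in\F_q$.

Since $\sum_i\sigma_ib=v\otimes b$ and $v\notin S$, the map $b\mapsto(\sigma_ib)_i$ embeds $N'$ in $\bigoplus_iY_i(P)/Y_i(S)$. Thus
\[
\dim N'\le\sum_i\bigl(h_i(S)-h_i(P)\bigr)=\mathsf L+kc_1-nc_1=kc_1 .
\]
It follows that $N=N'$ is an $\F_q$-subspace. By Lemma~\ref{lem:tight}(b), $N=\bigoplus_{i\in\set I}\psi(Y_i)$ for an information set $\set I$ containing $j$. So $\psi(Y_j)=N\cap(B\otimes g_j)$ is an $\F_q$-subspace too.

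Now take any tuple, with demand $v$. For $\phi\in\Phi_v$, the map $\phi\sigma_j$ is the projection onto the $j$-th summand in \eqref{eq:direct}. All summands are $\F_q$-subspaces, so $\phi\sigma_j$ is $\F_q$-linear. As $\Phi_v$ spans $R^*$, the map $\sigma_j$ is $\F_q$-linear.

Some $\set I_a$ avoids $j$, so Lemma~\ref{lem:tight}(b) gives $Y_j\subseteq v\otimes M+\sum_{i\ne j}Y_i$. Applying $\pi_j$ shows that $Y_j=\sigma_j(M)$, which is an $\F_q$-subspace. Hence the protocol is linear.

In particular, $h_j(\langle v\rangle)$ is an integer. By Lemma~\ref{lem:constant}, it equals
\[
c_{r-1}=\frac{\beta}{\nu^{r-1}}\sum_{t=1}^{r-1}\kappa^t\nu^{r-1-t}.
\]
The sum is congruent to $\kappa^{r-1}$ modulo $\nu$, and so is coprime to $\nu$. Therefore $\nu^{r-1}\mid\beta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:rest}(a),(b)]
Restricting the demands to a subset of rank $r$ changes neither the rate nor the possible queries of a database. So we may assume that $\set V$ itself is rich. The conclusions then follow from Lemmas~\ref{lem:additive} and~\ref{lem:linear}, the reduction to summands, and Theorem~\ref{thm:ach}. It remains to verify the three cases of Theorem~\ref{thm:main}.

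If $\set V$ is complete, then $\Phi_v=\Omega_v$, so $\set V$ is rich over every subfield with at least three elements. This settles case~1. In case~2, take two distinct circuits through $i,j$ within a set of $k+2$ coordinates, with dual codewords $z,z'$. If $z_iz'_j=z_jz'_i$, some nonzero combination of $z$ and $z'$ has weight at most $k$, contrary to the MDS property. Hence $|\K(\code)|\ge3$.

In case~3, $\K(\code)=\F_q$. Keep only the $r+2$ candidates, fix one of them as $v$, and call the others $u_0,\ldots,u_r$. For $a<b$, let $\phi_{ab}\in\Phi_v$ vanish on all $u_i$ except $u_a,u_b$. The polynomial $\phi(u_a)\phi(u_b)$ is nonzero at $\phi_{ab}$ and zero at every other $\phi_{a'b'}$. Evaluation at these $\binom{r+1}2$ points is therefore surjective on polynomials of degree at most two. In $r-1$ variables, these polynomials form a space of dimension $\binom{r+1}2$, so evaluation is also injective.
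\end{IEEEproof}

\subsection{Replicated Databases}

We finish by proving Theorem~\ref{thm:rest}(c). By the reduction to summands, we may assume $k=1$ and $n=\nu$. Put $\eta=n^{-4}$.

For a flat $S$ of codimension $t$, let $\iota_j(S)$ be $-\log_q$ of the conditional probability of the observed answer $A_j$, given $(Q_j,X^S)$. It is a function of $Q_j$ and the messages, and $\iota_j(R)=0$. If the demand $v$ lies in $S$, the answers determine one another given $X^S$, so all $\iota_j(S)$ coincide. If $v\notin S$, conditional independence and recovery give $\sum_j\iota_j(S)=\beta+\iota_1(S+v)$. Define
\[
y_j(S)=\beta-(n-1)\iota_j(S),\qquad G_j(S)=n^ty_j(S)/\beta .
\]
Then $G_j(R)=1$ and, under demand $v$,
\begin{equation}\label{eq:average}
\begin{aligned}
G_1(S)=\cdots&=G_n(S)&&\text{if }v\in S,\\
\textstyle\frac1n\sum_jG_j(S)&=G_1(S+v)&&\text{if }v\notin S.
\end{aligned}
\end{equation}

\emph{1) A second-moment bound:} For $n$-tuples $F,F'$ whose $j$-th entries are real functions of $Q_j$ and the messages, put $\langle F,F'\rangle=\frac1n\sum_j\E[F_jF'_j]$. By privacy, this does not depend on the demand.

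Let $F(S)$ be any family of such tuples that satisfies \eqref{eq:average} and has $F(R)=0$. If $v\in S'\setminus S$ is a candidate, computing under demand $v$ gives $\langle F(S),F(S')\rangle=\langle F(S+v),F(S')\rangle$. Repeating this in both arguments yields
\[
\langle F(S),F(S')\rangle=\|F(S+S')\|^2 .
\]
Define numbers $w(T)$ on flats by $\|F(S)\|^2=\sum_{T\supseteq S}w(T)$. As in \cite{Wilf,Lind}, the Gram matrix of the $F(S)$ factors as $Z\operatorname{diag}(w)Z^{\mathsf T}$, where $Z$ is the inclusion matrix of the flats. Since $Z$ is invertible, $w\ge0$. Also $w(R)=0$.

The probability that $s$ independent uniform candidates all lie in a given proper flat is at most $\eta^s$. Average $\|F(S)\|^2$ over their span $S$, and note that enlarging $S$ cannot increase it. For each $s\in[1:r]$, this gives a flat with
\begin{equation}\label{eq:small}
\dim S=s,\qquad\|F(S)\|^2\le\eta^s\|F(0)\|^2 .
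\end{equation}

\emph{2) Integrality:} Take $F_j(S)=G_j(S)-\E[G_j(S)\mid Q_j]$. This family satisfies \eqref{eq:average} because the queries are independent of the messages. Given $Q$, the variables $F_j(0)$ have mean zero and are functions of independent answers. Thus $\|F(\langle v\rangle)\|^2=\|F(0)\|^2/n$ for every $v$.

Since $\eta<1/n$, \eqref{eq:small} forces $F(0)=0$, and then $F(S)=0$ for all $S$. Hence $\iota_j(S)=h_j(S)$, and $A_j$ is conditionally uniform on $q^{h_j(S)}$ values. This number divides a power of the prime $q$, so $h_j(S)$ and $y_j(S)$ are integers.

\emph{3) Variance:} Now take $F=G-1$ and put $\Delta=\|F(0)\|^2$. By \eqref{eq:average}, $\langle G(S),1\rangle=1$, so $\|G(S)\|^2=1+\|F(S)\|^2$.

Under demand $v$, write $y=y_1(\langle v\rangle)$. The numbers $y-y_j(0)$ are nonnegative, because conditioning reduces entropy, and they sum to $(n-1)y$. Their squares thus sum to at most $(n-1)^2y^2$, which gives
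\[
\frac1n\sum_jy_j(0)^2\le\frac{\gamma y^2}{n^2},\qquad\gamma=1+(n-1)^3 .
\]
That is, $\|G(0)\|^2\le\gamma\|G(\langle v\rangle)\|^2$. Choosing $v$ by \eqref{eq:small}, we get $1+\Delta\le\gamma(1+\eta\Delta)$. As $\gamma\eta\le1/n$, it follows that $\Delta\le n(n-1)^2$.

Suppose that $\beta<n^{r-1}$. Let $t\in[1:r-1]$ be least with $n^t\nmid\beta$, and choose $S$ by \eqref{eq:small} with $s=r-t$. For a uniformly random index $J$, the integer $y_J(S)$ has mean $\beta/n^t\in\frac1n\mathbb Z\setminus\mathbb Z$. Its variance is therefore at least $(n-1)/n^2$. On the other hand, this variance equals
\begin{align*}
(\beta/n^t)^2\|F(S)\|^2&\le n^{2(r-1-t)}\,n^{-4(r-t)}\,n(n-1)^2\\
&\le(n-1)^2/n^3<(n-1)/n^2 .
\end{align*}
This contradiction proves $\beta\ge n^{r-1}$.

\section{Conclusion}

For every MDS-PIR capacity-achieving code with $k<n$, the PLC capacity is attained with messages of $k\nu^{r-1}$ symbols, regardless of the number of candidates. For indecomposable codes with $k\ge2$ and candidates that are rich over $\K(\code)$, attaining capacity forces linearity, and the possible message sizes are exactly the multiples of this number. Our lower bounds concern exact attainment of capacity. They leave open the minimum size for candidate sets that are not rich, and for nonlinear protocols on replicated databases over small or nonprime fields.

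\begin{thebibliography}{99}
\bibitem{Chor} B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, 1998.
\bibitem{SJ} H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.
\bibitem{BU} K.~Banawan and S.~Ulukus, ``The capacity of private information retrieval from coded databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~3, 2018.
\bibitem{KLRG} S.~Kumar, H.-Y. Lin, E.~Rosnes, and A.~Graell i Amat, ``Achieving maximum distance separable private information retrieval capacity with linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~7, 2019.
\bibitem{LKRG} H.-Y. Lin, S.~Kumar, E.~Rosnes, and A.~Graell i Amat, ``On the fundamental limit of private information retrieval for coded distributed storage,'' arXiv:1808.09018, 2018.
\bibitem{SJPC} H.~Sun and S.~A. Jafar, ``The capacity of private computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~6, 2019.
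\bibitem{MM} M.~Mirmohseni and M.~A. Maddah-Ali, ``Private function retrieval,'' arXiv:1711.04677, 2017.
\bibitem{OK} S.~A. Obead and J.~Kliewer, ``Achievable rate of private function retrieval from MDS coded databases,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2018.
\bibitem{OLRK} S.~A. Obead, H.-Y. Lin, E.~Rosnes, and J.~Kliewer, ``Capacity of private linear computation for coded databases,'' in \emph{Proc. 56th Allerton Conf.}, 2018, arXiv:1810.04230.
\bibitem{OLRK2} S.~A. Obead, H.-Y. Lin, E.~Rosnes, and J.~Kliewer, ``Private function computation for noncolluding coded databases,'' arXiv:2003.10007, 2020.
\bibitem{XZ} J.~Xu and Z.~Zhang, ``On sub-packetization and access number of capacity-achieving PIR schemes for MDS coded non-colluding servers,'' arXiv:1712.02466.
\bibitem{SJlen} H.~Sun and S.~A. Jafar, ``Optimal download cost of private information retrieval for arbitrary message length,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~12, no.~12, 2017.
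\bibitem{TSC} C.~Tian, H.~Sun, and J.~Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~11, 2019.
\bibitem{ZTSL} R.~Zhou, C.~Tian, H.~Sun, and T.~Liu, ``Capacity-achieving private information retrieval codes from MDS-coded databases with minimum message size,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~8, 2020.
\bibitem{Oxley} J.~Oxley, \emph{Matroid Theory}, 2nd ed. Oxford Univ. Press, 2011.
\bibitem{HT} J.~van den Heuvel and S.~Thomass\'e, ``Cyclic orderings and cyclic arboricity of matroids,'' \emph{J. Combin. Theory Ser. B}, vol.~102, 2012, arXiv:0912.2929.
\bibitem{Matus} F.~Mat\'u\v{s}, ``Matroid representations by partitions,'' \emph{Discrete Math.}, vol.~203, 1999.
\bibitem{Wilf} H.~S. Wilf, ``Hadamard determinants, M\"obius functions, and the chromatic number of a graph,'' \emph{Bull. Amer. Math. Soc.}, vol.~74, 1968.
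\bibitem{Lind} B.~Lindstr\"om, ``Determinants on semilattices,'' \emph{Proc. Amer. Math. Soc.}, vol.~20, 1969.
\end{thebibliography}
\end{document}
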